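# The effective size of DNF formulae and decision trees: Can it be computed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent error bounds for DNF formulae and decision trees replace the size of a classifier by an effective size, read off from the responses of its tests to the training examples. We show that a best such quantity exists and that it cannot be computed. Let $f$ combine $N$ tests from a class of VC dimension $V$, and let $A$ be the set of response patterns allowed on the $m$ training examples. There is a number $\kappa=\kappa(f,A)$ such that, for large $V$ and $m\ge\kappa V$, the worst-case error of a consistent classifier is $\kappa V/m$ up to logarithmic factors. Every computable upper bound on $\kappa$ is too large by a factor $N^{\delta}$ on some family of polynomial-size DNF formulae, where $\delta>0$ depends on the bound. Given $f$, $A$ and $r$, no algorithm can even distinguish the case in which $rV$ examples always suffice for 1% error from the case in which they can leave 99% error.

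The same conclusions hold for decision trees of unrestricted size in which a test may label several nodes.

## 1 INTRODUCTION

A classifier that combines $N$ tests from a class of VC dimension $V$ is sure to generalize once the sample size is somewhat larger than $NV$. Large trees and formulae often do well with far less data. Golea, Bartlett, Lee and Mason [7] proposed to explain this by an *effective* size, which depends on how the training examples are spread over the leaves of a tree or the terms of a formula. They doubted that any single number could give optimal bounds, and suggested improving their own bounds by numerical optimization.

A majority vote shows how much the training responses can reveal. If every training example wins the vote by a margin $\theta$, then $N$ can be replaced by roughly $1/\theta^2$, however many voters there are [17]. One would like the same understanding of other ways of combining tests: a formula, or at least an algorithm, that inspects the classifier and its responses and reports how much data it needs.

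We prove that there is no such algorithm. We first define a number $\kappa(f,A)$ for every combining rule $f$ and set $A$ of response patterns. Up to logarithmic factors, it gives the best error bound for consistent classifiers that is valid for all test classes and distributions (Theorem 1). We then show that every computable upper bound on $\kappa$ is polynomially loose on some family of DNF formulae. So is every valid complexity measure that also uses the frequencies of the patterns, provided its maximum over those frequencies can be computed (Theorem 9). It is also undecidable whether a given number of examples per unit of VC dimension guarantees almost no error or permits almost total error (Theorem 8). These results concern bounds that depend on the sample size through the ratio $m/V$. The classifiers that overfit use ordinary Boolean attributes as their tests.

Data-dependent bounds for combined classifiers were developed further in [14, 15, 2], and sharper margin bounds for votes are given in [10]. Earlier negative results are of a different kind. Margins alone fail to explain some learning algorithms [9]. In overparameterized settings, no bound tracks the true error for all distributions [6], whereas we ask only to match the best *valid* bound. The undecidability result of [3] concerns infinite domains and the continuum hypothesis, whereas each of our instances is a finite formula with a finite list of patterns.

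Our starting point is the undecidability theorem behind the refutation of the Aldous–Lyons conjecture [4, 5]. The closest work in method is in information theory. Groups were encoded in entropy constraints in [13, 11, 19]. Uncomputability of capacity has recently been proved for quantum channels [20], from the same starting point, and for relay networks (see [21] and the manuscripts cited there). A small additive gap is enough to make a capacity uncomputable, but here it would disappear into the logarithmic factors of VC theory. We therefore construct a gap in a counting exponent, which grows when the construction is composed with itself. The main step is to show that tests with few Boolean combinations must behave like functions on the blocks of a partition.

Section 2 defines $\kappa$ and relates it to error. Section 3 proves the statement about partitions, and Section 4 uses it to encode permutations in a combining rule. Section 5 gives the results for DNF formulae and decision trees.

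## 2 GENERALIZATION ERROR IN TERMS OF EFFECTIVE SIZE

Let $\mathcal U$ be a class of $\{0,1\}$-valued *tests* on a space $\mathcal X$, and let $f:\{0,1\}^N\to\{0,1\}$ be nonconstant. A choice $u=(u_1,\dots,u_N)\in\mathcal U^N$ gives the classifier $f(u(x))$, and $u(x)$ is the *pattern* of $x$. A sample $S$ consists of $m$ independent examples from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. The error of $u$ is $\mathbf P_{\mathcal D}[f(u(x))\ne y]$. We make the usual measurability assumptions, and logarithms are to base 2.

Fix a nonempty set $A\subseteq\{0,1\}^N$. We say that $u$ *fits* $(x,y)$ if $u(x)\in A$ and $f(u(x))=y$, and that it *errs* on $(x,y)$ if $f(u(x))\neq y$. It may do neither. A set of examples is *shattered* if, for each of its subsets, some $u$ errs on that subset and fits the remaining examples. The *effective size* is
$$\kappa(f,A)=\sup\left\{\frac dV:\ V\ge1,\ \text{some }\mathcal U\text{ with }\mathrm{VCdim}(\mathcal U)\le V\text{ shatters }d\text{ examples}\right\}.$$
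A one-point space shows that $\kappa\ge1$.

By Sauer's lemma, $\mathcal U$ has at most $(\mathrm ed/V)^V$ restrictions to $d\ge V$ points. For $\rho\ge1$ and $d\ge V$,
$$2^d\le(\mathrm ed/V)^{\rho V}\quad\text{implies}\quad d/V=O(\rho\log 2\rho).\tag{1}$$
Taking $\rho=N$ gives the classical estimate $\kappa=O(N\log 2N)$.

The next theorem justifies the definition. It is an application of the theory of partial concept classes, and the counting argument in its proof is due to Alon, Hanneke, Holzman and Moran [1].

**Theorem 1** *Let $\kappa=\kappa(f,A)$.*

*(a) If $\mathrm{VCdim}(\mathcal U)\le V$ and $m\ge\kappa V$, then for every $\mathcal D$, with probability at least $1-\delta$, every $u$ that fits $S$ has error*
$$O\!\left(\frac{\kappa V\log^2(2m/(\kappa V))+\log(1/\delta)}{m}\right),$$
*where the implied constant is universal.*

*(b) For every sufficiently large $V$ and every $m\ge\kappa V$, there are $\mathcal U$ with $\mathrm{VCdim}(\mathcal U)\le V$ and $\mathcal D$ such that, with probability at least $1/2$, some $u$ fits $S$ and has error at least $\kappa V/(32m)$.*

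**Proof:** (a) Fix $2m$ examples. Each $u$ defines a word in $\{0,1,\bot\}^{2m}$, with 0 where it fits and 1 where it errs. For a set $H$ of such words, let $s_i(H)$ count the subsets of $\{i,\dots,2m\}$ on which $H$ exhibits every binary word. Let $H_b$ consist of the words of $H$ with $b$ in position $i$. Then
$$s_i(H)\ge s_{i+1}(H_0)+s_{i+1}(H_1),$$
because a subset counted twice on the right can be extended by $i$.

We complete each word $h$ to a binary word, starting with $H$ equal to the set of words of all $u$. At position $i$, guess the bit $b$ that maximizes $s_{i+1}(H_b)$, breaking ties towards 0. If $h_i=1-b$, the guess is wrong, and we write $h_i$ and replace $H$ by $H_{1-b}$. Otherwise we write $b$.

The count $s_i(H)$ stays positive, never increases, and at least halves at each wrong guess. Initially it is at most $2^k$, where $k=\kappa V\log(2\mathrm em/(\kappa V))$. So there are at most $k$ wrong guesses, and their positions determine the completion. The number of completions is therefore at most $Q=(2\mathrm em/(\kappa V))^k$.

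For $\epsilon\ge8/m$, the standard double-sample argument, with a union bound over the completions, shows that some $u$ fits $S$ and has error above $\epsilon$ with probability at most $2Q\,2^{-\epsilon m/2}$. This gives (a).

(b) Take a class that nearly attains the supremum, and form its product over disjoint copies of $\mathcal X$. VC dimensions and sizes of shattered sets add. Thus for large $V$ we obtain $d\ge\max(2,\kappa V/2)$ shattered examples. Give $d-1$ of them probability $1/(4m)$ each, and give the last one the remaining probability. By Markov's inequality, with probability at least $1/2$ the sample misses at least half of the first $d-1$ examples. Some $u$ fits $S$ and errs on those missed. Its error is at least $(d-1)/(8m)\ge\kappa V/(32m)$. ∎

## 3 FAMILIES WITH FEW SUMS AND PRODUCTS

We regard a test on a finite set $J$ as a vector in $\mathbb F_2^J$, with coordinatewise sums and products. For a subspace $L$, let $L^2$ be the span of the products of pairs of its elements. Since $xx=x$, we have $L\subseteq L^2$.

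We use three known results. The first combines the Balog–Szemerédi–Gowers theorem and Ruzsa's triangle inequality [18] with the polynomial Freiman–Ruzsa theorem [8]. The second is the linear bound on slice rank in terms of analytic rank, due to Adiprasito, Kazhdan and Ziegler and to Cohen and Moshkovitz. We apply the version in [12, Theorem 1.2] to the bilinear map $(y,z)\mapsto yz+W$. The third is Kneser's theorem for codes [16, Lemma 2.10 and Theorem 3.3].

**Theorem 2 ([8, 12, 16, 18])** *Let $k\ge1$. The following hold with universal implied constants.*

*(a) Suppose $Q_1,Q_2,Q_3\subseteq\mathbb F_2^J$ have at most $n$ elements each, and at least $n^22^{-k}$ pairs in $Q_1\times Q_2$ have their sum in $Q_3$. Then some coset of a subspace $W$ with $|W|\le n$ contains at least $n2^{-O(k)}$ elements of $Q_1$.*

*(b) Suppose $W$ is a subspace and $yz\in W$ for at least a fraction $2^{-k}$ of the pairs $y,z\in W$. Then $W$ has a subspace $L$ of codimension $O(k)$ with $\dim L^2\le\dim W+O(k)$.*

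*(c) For every subspace $L$, the space $L^2$ is a direct sum of at least $2\dim L-\dim L^2$ nonzero subspaces with disjoint supports.*

Fix $n=2^\ell$, $\Delta\ge1$ and a nonempty finite set $\Omega$ with the uniform distribution. Call a map $R:\Omega\to\mathbb F_2^J$ *small* if it takes at most $n$ values. Call $R$ *free of* a map $T$ if no function of $T$ equals $R$ with probability more than $2^\Delta/n$.

If $J$ is split into $\ell$ blocks, then independent uniformly random functions of the block are free of one another, and all their Boolean combinations are small. The next lemma is an approximate converse.

**Lemma 3** *Suppose that $X$, $Y$, $Z$, $X+Y$, $X+Z$ and $X+YZ$ are small, and that each of $X,Y,Z$ is free of the pair formed by the other two. Let $T_1,\dots,T_k:\Omega\to\mathbb F_2^J$ be such that, for each $i$, some $R\in\{X,Y\}$ is free of $T_i$ and has $R+T_i$ small.*

*Then there are at most $\ell+O(\Delta)$ disjoint subsets of $J$, called blocks, and a subset of $\Omega$ of density $2^{-O(\Delta)}$ on which each of $X,Y,Z,T_1,\dots,T_k$ stays in a single coset of the span of the indicators of the blocks. The implied constants depend only on $k$.*

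**Proof:** We shrink $\Omega$ a bounded number of times, each time keeping a fraction $2^{-O(\Delta)}$. This preserves the hypotheses with $O(\Delta)$ in place of $\Delta$. Throughout, *many* means at least $n2^{-O(\Delta)}$.

If $R$ is free of $T$, then with probability at least $1/2$ the value of $T$ is one that occurs together with many values of $R$. Otherwise, guessing the most frequent value of $R$ given $T$ would succeed too often. Also, no value of $X$, $Y$ or $Z$ has probability above $2^{O(\Delta)}/n$. Hence, for any two of these three maps,
$$\text{many values of the first each occur with many values of the second.}\tag{2}$$

*Finding a subspace.* Discard the values of $X$ that have probability less than $1/(2n)$. At least half of $\Omega$ remains. By (2), the remainder contains at least $n^22^{-O(\Delta)}$ distinct pairs $(X,Y)$. Theorem 2(a) gives a subspace $W$ with $|W|\le n$, one of whose cosets contains many of the remaining values of $X$. Each such value had probability at least $1/(2n)$, so we may shrink $\Omega$ until $X$ stays in that coset.

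*Confining the other maps.* Suppose that $R$ stays in a coset $r+W$, that $R$ is free of $T$, and that $R+T$ is small. If a value $t$ of $T$ occurs with many values of $R$, then $r+t+W$ contains many values of $R+T$. There are at most $n$ values of $R+T$ altogether, so these $t$ lie in only $2^{O(\Delta)}$ cosets of $W$. They account for at least half of $\Omega$, so we may shrink $\Omega$ until $T$ stays in one coset. Do this for $T=Y,Z,YZ$ with $R=X$, and then for each $T_i$.

*Products in $W$.* By (2), many values $y$ of $Y$ each occur with many values of $Z$. The difference of two such values of $Z$ belongs to
$$W_y=\{z\in W:yz\in W\},$$
so $W_y$ has codimension $O(\Delta)$ in $W$. Fix one such value $y_0$. For each such $y$ we have $y+y_0\in W$, and $(y+y_0)z\in W$ for all $z\in W_y\cap W_{y_0}$. Thus a fraction $2^{-O(\Delta)}$ of the pairs in $W$ have their product in $W$. Theorem 2(b) gives $L\subseteq W$ of codimension $O(\Delta)$ with
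$$h:=\dim L^2-\dim L=O(\Delta).$$

*Finding the blocks.* By Theorem 2(c), $L^2$ splits into at least $\dim L^2-2h$ summands with disjoint supports. The summands of dimension at least two therefore have total dimension at most $4h$. Take the supports of the one-dimensional summands as blocks, and let $B$ be the sum of these summands. There are at most $\dim L^2\le\ell+O(\Delta)$ blocks.

Since $L\subseteq L^2$, the space $L\cap B$ has codimension $O(\Delta)$ in $W$. Each coset of $W$ thus meets only $2^{O(\Delta)}$ cosets of $B$. Shrinking $\Omega$ once more for each map completes the proof. ∎

## 4 PERMUTATIONS AS BOOLEAN COMBINATIONS

A *stabilizer condition* consists of a finite set $\Sigma$ of generators, a finite subset $K$ of the free group on $\Sigma$, and a family $\mathcal P$ of subsets of $K$. A *finite action* $\sigma$ assigns to each generator, and hence to each word, a permutation of a nonempty finite set $\Xi$. A point $x\in\Xi$ *passes* if
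$$\{w\in K:\sigma(w)x=x\}\in\mathcal P.$$

**Theorem 4 ([4, 5])** *There is an algorithm that converts a Turing machine $M$ into a stabilizer condition with the following properties. If $M$ halts, then in some finite action every point passes. If $M$ does not halt, there is an $\eta>0$ such that in every finite action at least a fraction $\eta$ of the points fail.*

This follows from Theorems 7.3 and 7.4 of [4], the latter being proved in [5]. Those papers draw one of finitely many conditions at random, and we take the conjunction of those that have positive probability. By adding words that $\mathcal P$ ignores, we may assume that $K$ contains the identity $\mathrm{id}$ and is connected by the edges $\{w,sw\}$, $s\in\Sigma$.

We turn a stabilizer condition into a partially defined gate. Its *channels* are the elements of $E=\{1,2,3,*\}\cup\Sigma$, and we put $c=|E|$. Its *ports* are the pairs $(w,-)$ and $(w,+)$ for $w\in K$, and we put $p_0=(\mathrm{id},-)$. A *type* is a pair $\tau=(e,\gamma)$. Here $e\in E$ is called the *kind*, and $\gamma$ assigns one of $2|K|+1$ colours to each port.

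The gate has the following input bits at each port $p$.

- There is a *primary bit* $R_p^e$ for every channel $e\ne *$. At $p_0$ there is also a primary bit $R^*_{p_0}$.
- There are *check bits*, with prescribed values $R^1_p+R^e_p$ for each primary bit with $e\neq1$, then $R^1_p+R^2_pR^3_p$, and finally $R^2_p+R^1_p\cdot\mathbf 1[\gamma(p)=k]$ for each colour $k$.

For $\tau=(e,\gamma)$, the gate $\Phi_\tau$ is defined when every check bit has its prescribed value and the applicable condition below holds. Its value is then $R^e_{p_0}$.

1. If $e\in\{1,2,3\}$, then $\gamma$ is constant and $R^e_p$ is the same at all ports.
2. If $e\in\Sigma$, then $R^e_p$ is the same at all ports, and $R^1_p$ is the same at any two ports of equal sign.
3. If $e=*$, then the set $H(\gamma)=\{w\in K:\gamma(w,-)=\gamma(p_0)\}$ belongs to $\mathcal P$, and
$$R^1_{w,-}=R^1_{w,+}\quad(w\in K),\qquad R^s_{w,-}=R^s_{sw,+}\quad(s\in\Sigma;\ w,sw\in K),\tag{3}$$
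$$R^1_{w,-}=R^1_{p_0}\quad(w\in H(\gamma)).\tag{4}$$

Let $J$ be a finite set of points, each with a fixed type. A *solution* assigns a *row* in $\mathbb F_2^J$ to every input of the gate, so that the gate is defined at every point. The values of the gate form the *output* of the solution.

The primary row of channel $e$, at any port that has one, determines the output on the points of kind $e$. So if each input has at most $n$ permitted rows, there are at most $n^c$ outputs. The next two lemmas show that whether the exponent $c$ can be reached depends on the stabilizer condition.

**Lemma 5** *Suppose that every point passes in an action $\sigma$ on $\Xi$, and let $J=E\times\Xi$. There are types for the points of $J$ and maps $\beta_p:J\to\Xi$ such that every $\psi\in\mathbb F_2^J$ is the output of a solution in which all rows at each port $p$ are functions of $\beta_p$.*

**Proof:** Colour $\Xi$ so that $x$ and $\sigma(w)x$ have different colours whenever $w\in K$ and $\sigma(w)x\ne x$. The graph to be coloured has degree at most $2|K|$, so there are enough colours. For $p=(w,\pm)$, set
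$$\beta_p(e,x)=\begin{cases}\sigma(w)x&\text{if }e=*,\\ \sigma(e)x&\text{if }e\in\Sigma\text{ and }p\text{ has sign }+,\\ x&\text{otherwise.}\end{cases}$$
Give $j=(e,x)$ the kind $e$, and let its colour at $p$ be the colour of $\beta_p(j)$.

For $s\in\Sigma$ and a port $p$ of sign $+$, put $R^s_p(j)=\psi(s,\sigma(s)^{-1}\beta_p(j))$. For every other primary bit put $R^e_p(j)=\psi(e,\beta_p(j))$. Give the check bits their prescribed values. All rows at $p$ are then functions of $\beta_p$.

Conditions 1 and 2 follow by substitution. At the point $(*,x)$, the set $H(\gamma)$ consists of the words of $K$ that fix $x$, so it belongs to $\mathcal P$ and (4) holds. Both sides of the first equation in (3) equal $\psi(1,\sigma(w)x)$, and both sides of the second equal $\psi(s,\sigma(w)x)$. The output at $(e,x)$ is $\psi(e,x)$. ∎

**Lemma 6** *Suppose that at least a fraction $\eta>0$ of the points fail in every finite action. Then there is an $a$ with $2\le a<c$ such that, for every $J$, every assignment of types and every real $n\ge1$, if each input has at most $n$ permitted rows, there are at most $n^a$ outputs.*

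**Proof:** Let $\epsilon\in(0,1)$, and suppose that some instance has more than $n^{c-\epsilon}$ outputs. We construct an action in which a fraction $O(\epsilon)$ of the points fail. All implied constants depend only on the stabilizer condition, so this is a contradiction for small $\epsilon$, and $a=c-\epsilon$ will do.

Necessarily $n>1$. Taking disjoint copies of $J$, and Cartesian powers of the sets of permitted rows, raises $n$ and the number of outputs to the same power. We may therefore assume that $\Delta=\epsilon\ell\ge1$, where $\ell=\log n$. Let $\Omega$ contain one solution for each output.

*Blocks.* A member of $\Omega$ is determined by any $c$ primary rows taken one from each channel. Hence a primary row at $p$ agrees with any given function of the other primary rows at $p$ on at most $n^{c-1}$ members of $\Omega$. This is a fraction at most $2^\Delta/n$, so the row is free of the others.

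The check bits now allow us to apply Lemma 3 at $p$, with $(X,Y,Z)=(R^1_p,R^2_p,R^3_p)$. The maps $T_i$ are the remaining primary rows at $p$ and the rows $R^1_p\chi_{p,k}$, where the fixed vector $\chi_{p,k}$ indicates the points with colour $k$ at $p$. Apply the lemma at each port in turn, shrinking $\Omega$ each time. At the end $|\Omega|\ge n^c2^{-O(\Delta)}$, and each port $p$ has at most $\ell+O(\Delta)$ blocks, which we call $p$-blocks.

Fix $\omega_0\in\Omega$. The *$e$-signal of $j$ at $p$* is the function on $\Omega$ obtained from the bit $R^e_p(j)$ by subtracting its value at $\omega_0$. The equations between primary bits imposed by the type of $j$ also hold between its signals. Lemma 3 gives two further facts.

- **(S1)** Points in the same $p$-block have the same $e$-signal at $p$. A point in no $p$-block has zero signals at $p$.
- **(S2)** If $j$ has a nonzero 1-signal at $p$, then every point in its $p$-block has the same colour at $p$ as $j$.

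To see (S2), let $k$ be the colour of $j$ at $p$. The row $R^1_p\chi_{p,k}$ varies over $\Omega$ at $j$. It therefore varies at every point of the block, which forces $\chi_{p,k}=1$ there.

The part of the output on the points of kind $e$ takes at least $|\Omega|/n^{c-1}\ge2^{\ell-O(\Delta)}$ values. Hence there is a set $J_e$ of at least $\ell-O(\Delta)$ points of kind $e$ whose $e$-signals at $p_0$ are distinct and nonzero. For $e\ne*$, these signals are the same at every port.

*Names.* The action will be on $\Xi=J_1$. At each port $p$ the points of $\Xi$ occupy distinct blocks. So $|\Xi|=\ell\pm O(\Delta)$, and only $O(\Delta)$ of the $p$-blocks miss $\Xi$.

If $j$ shares a $p$-block with $x\in\Xi$, call $x$ the *name of $j$ at $p$*. The 1-signal of $j$ at $p$ is then that of $x$. Consequently, if $j$ has names at two ports and its 1-signals there agree, the names agree. We also have the following.

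- **(S3)** If a set of points have distinct nonzero $e$-signals at $p$, then all but $O(\Delta)$ of them have names at $p$, and these names are distinct.

Indeed, by (S1) such points occupy distinct $p$-blocks.

*Permutations.* Let $s\in\Sigma$. By (S3), after deleting $O(\Delta)$ points from $J_s$ we may assume that each of its points has a name at every port. By condition 2, a point $j\in J_s$ has one name $\pi_s^-(j)$ at all ports of sign $-$ and one name $\pi_s^+(j)$ at all ports of sign $+$. Both maps are injective. Choose a permutation $\sigma(s)$ of $\Xi$ with
$$\sigma(s)\pi_s^-(j)=\pi_s^+(j)\qquad(j\in J_s).$$
Let $\Xi_0$ be the intersection of the images of all the maps $\pi_s^\pm$. It omits $O(\Delta)$ points of $\Xi$. By (S1):

- **(S4)** If a point has the name $x\in\Xi_0$ at a port of sign $\pm$, its $s$-signal there is that of $(\pi_s^\pm)^{-1}(x)\in J_s$.

In particular, distinct names in $\Xi_0$ at one port give distinct nonzero $s$-signals there. The same is true of 1-signals.

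*Most points pass.* Call a port *good* if all but $O(\Delta)$ points of $J_*$ have names there that are distinct and belong to $\Xi_0$. The port $p_0$ is good by (S3).

Suppose that $p$ is good and that an equation in (3) links $p$ to $p'$ through channel $e$. All but $O(\Delta)$ points of $J_*$ have distinct nonzero $e$-signals at $p$, and hence at $p'$. By (S3), $p'$ is good. Since $K$ is connected, the equations (3) connect all the ports. So after a bounded number of steps we find that every port is good.

Now take $j\in J_*$, of type $(*,\gamma)$, with a name in $\Xi_0$ at every port. By the first equation in (3), its names at $(w,-)$ and $(w,+)$ are the same point $x_w$. By the second equation and (S4), $x_{sw}=\sigma(s)x_w$ whenever $w,sw\in K$. Thus $x_w=\sigma(w)x_{\mathrm{id}}$ for all $w\in K$.

If $w\in H(\gamma)$, then (4) gives $x_w=x_{\mathrm{id}}$. Conversely, each point of $\Xi$ has a single colour at all ports, by condition 1. By (S2), $\gamma(w,-)$ is the colour of $x_w$. So $x_w=x_{\mathrm{id}}$ implies $w\in H(\gamma)$.

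The words of $K$ that fix $x_{\mathrm{id}}$ therefore form the set $H(\gamma)\in\mathcal P$, and $x_{\mathrm{id}}$ passes. This yields $\ell-O(\Delta)$ distinct passing points among at most $\ell+O(\Delta)$, as required. ∎

## 5 DNF FORMULAE AND DECISION TREES

Lemma 6 holds however small $\log n$ is in comparison with $|J|$. This lets us widen the gap between $a$ and $c$ by feeding the gate into itself.

Given a machine $M$, form the gate for the stabilizer condition of Theorem 4. Let $g$ be its number of inputs, and encode its types by strings of $b$ bits. Define partial Boolean functions by $F_0(z)=z$ and
$$F_{t+1}(\tau,z^1,\dots,z^g)=\Phi_\tau\bigl(F_t(z^1),\dots,F_t(z^g)\bigr),$$
where $\tau,z^1,\dots,z^g$ are disjoint strings of variables. The value is undefined if $\tau$ encodes no type, if an inner value is undefined, or if the gate is undefined. The types of kind 1 show by induction that $F_t$ takes both values. The number $N_t$ of variables satisfies $N_{t+1}=b+gN_t$, so $N_t=2^{\Theta(t)}$. In this section, implied constants may depend on $M$.

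Let $f_t(z)=0$ if $F_t(z)=1$, and let $f_t(z)=1$ otherwise. Let $A_t=F_t^{-1}(0)$. Only examples with label 1 can be fitted. A choice $u$ fits $(x,1)$ exactly when $F_t(u(x))=0$, and errs on it exactly when $F_t(u(x))=1$.

**Theorem 7** *From $M$ and $t\ge1$ one can compute $A_t$ and a DNF formula for $f_t$ with $N_t^{O(1)}$ terms, each of $O(\log N_t)$ literals. These have the following properties.*

*(a) If $M$ halts, then for every $t$ there are arbitrarily large powers of two $n$ such that the $n$ attributes of $\{0,1\}^n$, used as tests, shatter $\frac12c^t\log n$ examples for $(f_t,A_t)$. In particular, $\kappa(f_t,A_t)\ge c^t/2$.*

*(b) If $M$ does not halt, then $\kappa(f_t,A_t)=O(t\,a^t)$ for some $a<c$.*

**Proof:** Let $G_t$ be the total function that reads the top type, moves to the one argument that this type selects as the value of the gate, and continues recursively. It returns 0 if it meets a string that encodes no type. It has a decision tree of depth $bt+1$ and agrees with $F_t$ wherever $F_t$ is defined.

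By induction, $F_t=1$ exactly when $G_t=1$ and every copy of the gate is defined on the $G$-values of its arguments. These are $2^{O(t)}$ conditions, each decided by a tree of depth $O(t)$. The paths on which one of them fails are the terms of the required formula.

(a) Let $\ell$ be a multiple of the size of an action in which every point passes. We claim that, on a set $I_t$ of $c^t\ell$ points, each variable of $F_t$ can be given at most $2^\ell$ permitted rows so that every binary vector is an output. For $t=0$, permit all rows.

For the inductive step, disjoint copies of the action give an action on $I_t$ in which every point passes. Apply Lemma 5 with $I_{t+1}=E\times I_t$. Each type bit needs just one row. For the copy of $F_t$ that feeds an input at port $p$, permit the previous rows composed with $\beta_p$. This copy can then produce every function of $\beta_p$, which is all that the lemma requires. The claim follows.

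List the permitted rows as attributes of the points of $I_t$. For large $\ell$ there are at most $N_t2^\ell\le2^{2\ell}$ of them, and we pad the list to $n=2^{2\ell}$. With label 1, the $c^t\ell=\frac12c^t\log n$ points are shattered. A class of $n$ tests has VC dimension at most $\log n$, which gives the bound on $\kappa$.

(b) Suppose that each variable has at most $n$ permitted rows on some finite set. We claim that $F_t$ has at most $n^{\rho_t}$ everywhere-defined outputs, where $\rho_0=1$ and $\rho_{t+1}=b+a\rho_t$. Indeed, there are at most $n^b$ assignments of types to the top gate of $F_{t+1}$, and for each of them Lemma 6 applies with $n^{\rho_t}$ in place of $n$. Since $a\ge2$, we have $\rho_t=O(a^t)$.

If a class of VC dimension at most $V$ shatters $d\ge V$ examples, it follows that $2^d\le(\mathrm ed/V)^{\rho_tV}$. Now apply (1). ∎

We can now state the consequences for generalization. Fix a rational $\epsilon\in(0,1/2)$, and consider triples $(f,A,r)$ in which $f$ is a DNF formula and $r$ is a positive integer.

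- The triple is *safe* if, for every $V\ge1$, every $\mathcal U$ of VC dimension at most $V$, every $\mathcal D$ and every $m\ge rV$, with probability at least $1-\epsilon$ every $u$ that fits $S$ has error at most $\epsilon$.
- The triple is *unsafe* if there are $n\ge2$, a distribution on $\{0,1\}^n\times\{0,1\}$ and $m\ge r\log n$ such that, with probability 1, some choice of attributes fits $S$ and has error at least $1-\epsilon$.

**Theorem 8** *No algorithm accepts every safe triple and no unsafe triple, even if it may run forever on the triples that it does not accept.*

**Proof:** Put $r_t=\lfloor\epsilon c^t/2\rfloor$, and consider the triples $(f_t,A_t,r_t)$ with $r_t\ge1$.

If $M$ halts, take the uniform distribution on the shattered examples of Theorem 7(a), and let $m=r_t\log n$. A sample contains at most a fraction $\epsilon$ of these examples. Some choice of attributes fits the sample and errs on all the others. So every one of the triples is unsafe.

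If $M$ does not halt, then $r_t/\kappa(f_t,A_t)\to\infty$. By Theorem 1(a), the triples are safe for all large $t$.

Running the supposed algorithm on all these triples in parallel would therefore recognize the machines that do not halt, which is impossible. ∎

One such candidate algorithm searches for proofs. Thus any sound, effectively axiomatized theory fails to prove the safety of some safe triple.

The effective sizes of [7] use the frequencies of the training patterns as well as their support. To allow for this, let a *complexity measure* be a nonnegative function $\mu(f,P)$, where $P$ is a distribution on $\{0,1\}^N$.

Call $\mu$ *valid* if, for every $n\ge2$, every distribution on $\{0,1\}^n\times\{0,1\}$ and every $m$, the following has positive probability: every choice of attributes that is consistent with $S$, and whose empirical pattern distribution $P$ satisfies $m\ge\mu(f,P)\log n$, has error at most $1/2$. Any error bound that tends to zero with $\mu(f,P)(\log n)/m$ makes a constant multiple of $\mu$ valid.

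Write $\bar\mu(f,A)$ for the supremum of $\mu(f,P)$ over all $P$ supported on $A$. Call $\mu$ *calculable* if the triples with $\bar\mu(f,A)<r$ can be enumerated by an algorithm. By compactness, this holds if $\mu$ is a computable real function. By Tarski's decision procedure, it also holds if a semialgebraic definition of $\mu(f,\cdot)$ can be computed from $f$. The second case allows optimization over finitely many real parameters, such as the weights and margin of a two-layer representation.

**Theorem 9** *For every valid, calculable complexity measure $\mu$ there are $\delta>0$ and a computable sequence $(f_t,A_t)$, where $f_t$ is a DNF formula of polynomial size in $N_t\to\infty$ variables, such that*
$$\bar\mu(f_t,A_t)\ \ge\ N_t^{\delta}\,\kappa(f_t,A_t)$$
*for all large $t$. The same holds with $\bar\mu$ replaced by any computable upper bound on $\kappa$. In particular, no algorithm approximates $\kappa$ within any constant factor.*

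**Proof:** Take $\epsilon=1/4$ and define $r_t$ as above. If $M$ halts, then $\bar\mu(f_t,A_t)\ge r_t$ for all $t$. For a valid measure this holds because the triples are unsafe. For an upper bound on $\kappa$ it follows from Theorem 7(a).

By the recursion theorem, there is a machine $M$ that computes its own sequence $(f_t,A_t,r_t)$, searches for a $t$ with $\bar\mu(f_t,A_t)<r_t$, and halts if it finds one. By the previous paragraph it cannot halt. So $\bar\mu(f_t,A_t)\ge r_t$ for every $t$, while Theorem 7(b) gives $\kappa(f_t,A_t)=O(ta^t)$. The ratio grows exponentially in $t$, and $N_t=2^{\Theta(t)}$.

Finally, a constant-factor approximation of $\kappa$ could be rescaled to give a computable upper bound whose ratio to $\kappa$ is bounded. ∎

Every rule $f$ is computed by the complete decision tree that applies $u_i$ at all nodes of level $i$. The leaves of this tree are the patterns, so $P$ is exactly the distribution of the training examples over the leaves. Theorems 8 and 9 therefore also hold for decision trees with repeated tests. Here $N_t$ counts the distinct tests, and the number of leaves may be exponential in $N_t$.

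## 6 CONCLUSIONS

For consistent classifiers, the information that a set of training patterns gives about worst-case error can be summarized, up to logarithmic factors, by one number. That number is not computable, even approximately. Every calculable measure of effective size that gives valid bounds is polynomially pessimistic on some DNF formulae, whatever numerical effort goes into it.

The results have three limitations. First, the exponent $\delta$ in Theorem 9 depends on the measure. We do not know whether it can be made universal, or whether some computable upper bound on $\kappa$ is itself bounded by a function of $\kappa$. Second, the construction reuses tests, as DNF formulae over Boolean attributes normally do. It says nothing about trees in which every node has its own separately chosen test.

Third, Theorems 8 and 9 concern guarantees stated in terms of $m/V$, and the values of $V$ that witness overfitting may be enormous. They do not apply directly to bounds that carry extra powers of $\log m$, such as those of [7]. A weaker conclusion does hold for such bounds. When $M$ halts, we may take $\ell=O(t)$ in Theorem 7(a), so overfitting already occurs with $\log m=O(t)$. Hence, at a fixed confidence level, the sequence $(f_t,A_t)$ admits an error bound $O(\alpha^tV\,\mathrm{polylog}(m)/m)$ with some $\alpha<c$ if and only if $M$ does not halt.
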